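# Ranking observation schemes and execution delays in stochastic impulse control: a complete criterion with application to sediment replenishment

Claude

*Autonomous unpublished manuscript*

Short title: Ranking observation schemes and execution delays

**Abstract**

A manager often sees a stochastic system only at random times, and an intervention ordered at such a time takes effect later. We determine when one such arrangement is at least as good as another in every control problem. We assume Markov dynamics, cost-free observations that reveal the state exactly, i.i.d. observation intervals, i.i.d. delays, and no observation while an order is pending. For arbitrary interval and delay laws, four properties are shown to be equivalent: the first arrangement reproduces the time-dependent state distribution and the mean interventions of every policy of the second; its optimal cost is never larger; its optimal cost is never larger in finite-regime sediment replenishment problems; and an explicit system of convolution relations is solvable. The same system gives the sharp ratio of gains when only one intervention is allowed. For Poisson observations with rate $\lambda$ and exponential delays with rate $\mu$, the criterion is that none of $\mu$, $\lambda\mu$ and $\min\{\lambda,\mu\}$ decreases. Slow observation with fast execution is therefore never worse than the arrangement with the two rates exchanged. With other observation laws, an added delay can lower the optimal cost. This happens for some river unless the renewal measure has a non-decreasing density, which for gamma intervals requires a shape between 1 and 2.

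## 1. Introduction

This paper concerns a design question that precedes any particular control problem: should a manager observe more often or act more quickly? We first recall how these two frictions have been modeled, and then describe our results.

Control restricted to Poisson times was introduced by Wang [1] and Dupuis and Wang [2], and more general renewal signals were treated by Menaldi and Robin [3]. A separate literature deals with the lag between a decision and its execution. It covers deterministic lags [4–6], random lags [7, 8] and, recently, lags whose mean the controller can choose [9]. These studies mainly characterize the value function and the optimal policy for a given timing mechanism.

Yoshioka and Yaegashi [10] combined the two frictions in a model of sediment replenishment below a dam, with Poisson observations and exponential delays. They solved a single-regime case. For a regime-switching river they computed how the optimal control and the probability density function (PDF) of the storage respond to the delay, and left the mathematical analysis of this response open. They also proposed studying other delay laws, such as gamma laws.

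Some comparisons of delays are known. Song et al. [11] study stochastically shorter or less variable lead times in $(r,q)$ inventory systems. In Markov decision processes where the controller can act at every step, a longer constant delay cannot raise the optimal return [12, Theorem 4.3.1], because the faster controller can imitate the slower one. Direct imitation is unavailable in the model of [10]. An order can be placed only at an observation, and there is usually no observation at the moment when the imitator would need one. In fact, we shall see that an added delay is sometimes beneficial.

Our objective is to compare pairs $(F,G)$, where $F$ is the law of the observation intervals and $G$ is the law of the delay. Under the assumptions of Section 2, we obtain the following.

- **Theorem 1** gives a necessary and sufficient condition for one pair to be at least as good as another for all Markov systems. The condition also lets the first pair reproduce the state distributions of the second. If it fails, a river model of the type in [10] already shows the failure.
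- **Theorem 2** gives the sharp worst-case ratio of gains for any two pairs, when at most one intervention is allowed.
- **Propositions 1 and 2** make the criterion explicit for a common observation law and for Poisson observations. **Proposition 3** gives the stricter criterion that applies, for a common observation law, when part of the state is hidden.

The form of Theorem 1 is modeled on Blackwell's comparison of experiments [13]; see [14] for a recent general treatment of such orders. Lemma 1 combines a space-time version of Rost's potential condition for stopping distributions [15] with the Derman–Strauch construction of Markov policies [16]. One part of our criterion is the convolution order of distributions [17]. To our knowledge, the joint comparison of observation and delay laws is new.

Section 2 sets up the model, Section 3 states the results, Section 4 interprets them for river management, and Section 5 concludes. All proofs are in the **Appendices**.

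## 2. Mathematical model

### 2.1 Dynamics without interventions

The uncontrolled state $Z=(Z_t)_{t\ge0}$ is a right-continuous Markov process on a Borel subset $E$ of a Polish space. Its transition function $p_t(z,\mathrm dz')$ is jointly measurable in $(t,z)$. Seasonal coefficients are covered by including time in the state.

Our main example is the *river model* of [10]. Here $Z=(\alpha,X)$, where the flow regime $\alpha$ is a finite irreducible Markov chain and the sediment storage $X\in[0,1]$ follows

$$\mathrm dX_t=-S_{\alpha_t}\chi_{\{X_t>0\}}\,\mathrm dt. \tag{1}$$

The speeds $S_i\ge0$ are not all zero, and $\chi$ denotes an indicator function.

### 2.2 Dynamics with interventions

Let $\mathbb A$ be a standard Borel space of actions. Executing $a\in\mathbb A$ in the state $z$ moves the state according to a probability kernel $\Gamma(z,a,\mathrm dz')$. The data $(E,p,\mathbb A,\Gamma)$ together with an initial law form a *system*. In the river model, the only action resets $X$ to 1.

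A *timing pair* $(F,G)$ consists of probability laws $F$ on $(0,\infty)$ and $G$ on $[0,\infty)$. An observation interval with law $F$ starts at time 0. At its end the controller sees the state and has two options.

- It does nothing, and a new interval starts at once.
- It orders an action, which is executed after a delay with law $G$. There is no observation during the delay, and a new interval starts at the execution.

Intervals and delays are independent of each other and of the noise driving the state. A *policy* may use the times and states of past observations and executions, as well as independent randomization. It is *Markov* if its randomized decision depends only on the current time and the observed state. The model of [10] has $F=\mathrm{Exp}_\lambda$ and $G=\mathrm{Exp}_\mu$, the exponential laws with rates $\lambda<\mu$. We allow any positive rates.

Write $*$ for convolution, $\delta_s$ for the unit mass at $s$, and $\hat H(\theta)=\int e^{-\theta t}H(\mathrm dt)$. Inequalities between measures are understood setwise. The renewal measures of $F$ are

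$$R=\sum_{k\ge0}F^{*k},\qquad U=F*R=R-\delta_0. \tag{2}$$

A prime marks objects that belong to a second pair $(F',G')$.

### 2.3 Performance index and value function

Let $\sigma_k$ be the $k$th execution time, $Z^-_{\sigma_k}$ the state to which that intervention is applied, and $a_k$ the action. Fix a discount rate $\delta>0$. For bounded measurable costs $f$ and $\kappa$, set

$$\phi=\mathbb E\Big[\int_0^\infty e^{-\delta t}f(Z_t)\,\mathrm dt+\sum_{k\ge1}e^{-\delta\sigma_k}\kappa(Z^-_{\sigma_k},a_k)\Big],\qquad \Phi=\inf\phi, \tag{3}$$

where the infimum is over all policies. Randomization does not affect $\Phi$, as is seen by conditioning on it. A *river problem* is a river model with a fixed initial state and the costs of [10]:

$$f=\chi_{\{x=0\}},\qquad \kappa=c(1-x)+d\chi_{\{x<1\}},\qquad c,d>0.$$

Define the uncontrolled cost and the net reward of an execution by

$$V(z)=\int_0^\infty e^{-\delta t}p_tf(z)\,\mathrm dt,\qquad r(z,a)=V(z)-\int V(z')\Gamma(z,a,\mathrm dz')-\kappa(z,a). \tag{4}$$

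A *one-shot problem* allows at most one order. It is specified by any bounded measurable reward $r$, and its gain is

$$J=\sup\mathbb E\big[e^{-\delta\sigma_1}r(Z^-_{\sigma_1},a_1);\ \sigma_1<\infty\big]\ge0. \tag{5}$$

This is a special case of (3), with $f=0$, $\kappa=-r$, and a reset to a cost-free absorbing state.

### 2.4 Balance equations

We describe a policy by four mean counting measures.

- The *observation measure* $O(\mathrm dt,\mathrm dz)$ counts observations by time and state.
- The *order measure* $A(\mathrm dt,\mathrm dz,\mathrm da)$ counts orders by time, state and action.
- The *execution measure* $B(\mathrm dt,\mathrm dz,\mathrm da)$ counts executions by time, pre-intervention state and action.
- The *restart measure* is $N=N_0+\Gamma B$. Here $N_0$ is the law of $(0,Z_0)$, and $\Gamma B$ is obtained from $B$ by applying the reset kernel.

A bar denotes the marginal in $(t,z)$. Put $\|\eta\|=\int e^{-t}\,\mathrm d|\eta|$. The $k$th observation time is at least the sum of $k$ independent intervals, so all four measures have finite norm.

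For a measure $H$ on $[0,\infty)$, define the transport of $\eta$ by

$$\int g\,\mathrm d(H\circledast\eta)=\iiint g(t+s,z')\,p_s(z,\mathrm dz')\,H(\mathrm ds)\,\eta(\mathrm dt,\mathrm dz). \tag{6}$$

An action coordinate, if present, is carried along unchanged. This operation is increasing in both arguments. The Chapman–Kolmogorov equation gives $H_1\circledast(H_2\circledast\eta)=(H_1*H_2)\circledast\eta$.

The rules of Section 2.2 give

$$B=G\circledast A,\qquad O=F\circledast(N+O-\bar A),\qquad \bar A\le O. \tag{7}$$

In a one-shot problem, the same equations hold with $N=N_0$.

***Lemma 1***

*(i) For every policy, every $t\ge0$ and every bounded measurable $g$,*

$$\mathbb E g(Z_t)=\int_{[0,t]\times E}p_{t-s}g(z)\,(N-\bar B)(\mathrm ds,\mathrm dz),\qquad \phi=\mathbb EV(Z_0)-\int e^{-\delta s}r\,\mathrm dB. \tag{8}$$

*(ii) A measure $A\ge0$ of finite norm is the order measure of a policy if and only if*

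$$R\circledast\bar A\le U\circledast N,\qquad\text{where } N=N_0+\Gamma(G\circledast A). \tag{9}$$

*The policy can then be chosen Markov. For one-shot problems, the same holds with $N=N_0$.*

## 3. Mathematical analysis

### 3.1 The comparison theorem

For $C\ge1$, consider the following condition, which involves only the two timing pairs.

**Condition $(\mathrm H_C)$.** There exist a probability law $K$ and a non-negative measure $L$, both on $[0,\infty)$, such that

$$G'=G*K,\qquad R*K\le R'*L,\qquad U'*L\le C\,U. \tag{10}$$

***Theorem 1***

*For any two timing pairs and any fixed $\delta>0$, the following are equivalent.*

*(a) For every system and every policy under $(F',G')$, some Markov policy under $(F,G)$ has the same execution measure, and hence the same law of $Z_t$ for every $t$.*

*(b) $\Phi\le\Phi'$ for every system and all bounded measurable costs.*

*(c) $\Phi\le\Phi'$ in every river problem.*

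*(d) Condition $(\mathrm H_1)$ holds.*

When these statements hold, we say that $(F,G)$ *dominates* $(F',G')$. By (a), dominance also applies to finite-horizon costs, long-run averages of expected costs, and constraints on such quantities. The matching policy is explicit: its order measure is $K\circledast A'$.

***Theorem 2***

*For any two timing pairs, any fixed $\delta>0$ and any $C\ge1$, the following are equivalent.*

*(a) $J'\le CJ$ in every one-shot problem.*

*(b) $J'\le CJ$ in every one-shot problem with a single action, in which $Z$ is a finite irreducible Markov chain with a fixed initial state.*

*(c) Condition $(\mathrm H_C)$ holds.*

In particular, no finite ratio exists unless $G'=G*K$ for a probability law $K$ on $[0,\infty)$.

Checking the condition requires no search. The law $K$ is determined by $\hat K=\hat G'/\hat G$. Let $M$ be the increasing limit of

$$M_0=R*K,\qquad M_{j+1}=(R*K)\vee(F'*M_j),$$

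where $\vee$ is the least upper bound of two measures. Any $R'*L$ satisfying (10) majorizes every $M_j$, so (10) implies $F'*M\le CU$. Conversely, if $F'*M\le CU$, then $L=M-F'*M$ satisfies (10); see the end of Step 4 in Appendix A.

### 3.2 When an added delay helps

***Proposition 1***

*(i) $(F,G)$ dominates $(F,G')$ if and only if $G'=G*K$ for a probability law $K$ on $[0,\infty)$ with $U*K\le U$.*

*(ii) $(F,G)$ dominates $(F,G*K)$ for every such probability law $K$, without the restriction $U*K\le U$, if and only if $U$ has a non-decreasing density. Otherwise there are $s>0$ and a river problem in which adding the constant $s$ to the delay strictly lowers the optimal cost.*

*(iii) If $F$ is a gamma law with shape $k$, then $U$ has a non-decreasing density if and only if $1\le k\le2$.*

### 3.3 Poisson observations

***Proposition 2***

*Let $F=\mathrm{Exp}_\lambda$ and $F'=\mathrm{Exp}_{\lambda'}$.*

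*(i) Suppose $\lambda\ge\lambda'$. Then $(F,G)$ dominates $(F',G')$ if and only if $G'=G*K$ for a probability law $K$ on $[0,\infty)$. For gamma delays with shapes $k,k'$ and rates $\mu,\mu'$, this means $k\le k'$ and $\mu\ge\mu'$.*

*(ii) Let $G=\mathrm{Exp}_\mu$ and $G'=\mathrm{Exp}_{\mu'}$, with all four rates arbitrary. Then $(F,G)$ dominates $(F',G')$ if and only if*

$$\mu\ge\mu',\qquad \lambda\mu\ge\lambda'\mu',\qquad \min\{\lambda,\mu\}\ge\min\{\lambda',\mu'\}. \tag{11}$$

*(iii) In the setting of (ii), no constant $C$ satisfies Theorem 2 if $\mu<\mu'$. If $\mu\ge\mu'$, the least one is*

$$C^*=\sup_{t\ge0}\Big\{P(t)+\frac1\lambda\frac{\mathrm dP}{\mathrm dt}(t)\Big\}. \tag{12}$$

*Here $P$ is the distribution function of $\mathrm{Exp}_{\lambda'}*K$, with $K=\gamma\delta_0+(1-\gamma)\mathrm{Exp}_{\mu'}$ and $\gamma=\mu'/\mu$.*

The three quantities in (11) have an interpretation, which is not used in the proofs. Suppose that an observation at time $t$ triggers an order with probability $u_t$. The hazard rate $y_t$ of the first execution then solves

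$$\dot y=(\mu-y)(\lambda u-y),\qquad y_0=0.$$

So $\lambda\mu$ limits how fast this rate can rise, $\min\{\lambda,\mu\}$ limits how high it can get, and $\mu$ limits how fast it can fall.

### 3.4 Hidden states

Exact observation of the state is essential in the results above.

***Proposition 3***

*Suppose that the controller sees only a measurable function of the state. Then the optimal cost under $(F,G)$ is at most that under $(F,G')$, for all systems, bounded costs and observation functions, if and only if $G'=G*K$ for a probability law $K$ on $[0,\infty)$ with $R*K\le R$.*

*For $F=\mathrm{Exp}_\lambda$ and exponential delays with rates $\mu>\mu'$, this holds if and only if $\mu'\le\lambda$.*

## 4. Application

### 4.1 Impacts of the execution delay

Consider the model of [10], with any finite irreducible chain of flow regimes. By (11), the value function is non-increasing in $\mu$ at every state. No threshold structure or smoothness is needed.

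By Theorem 1(a), every evolution of the PDF attainable with a delay rate $\mu'$ is attainable with any $\mu>\mu'$, at the same expected expenditure. This includes the masses at $x=0$ and $x=1$. Hence the least long-run depletion probability attainable within a given budget is non-increasing in $\mu$. By Proposition 2(i), both conclusions extend to gamma delays of a fixed shape.

Both conclusions rely on the observation law. If the observation intervals are Erlang of order three, Proposition 1 gives a river whose optimal cost falls when the delay is lengthened by a suitable constant.

### 4.2 Trading observation for execution

The nominal rates in [10] are $(\lambda,\mu)=(1/7,1)$ per day. By (11), this pair dominates $(1,1/7)$, and the converse fails. Weekly observation with a one-day delay is thus at least as good as daily observation with a one-week delay in every river, and strictly better in some.

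More generally, no observation rate compensates for slower execution in all rivers. Faster execution can compensate for rarer observation in all rivers only if $\lambda'>\mu'$. The observation rate may then be lowered to $\max\{\lambda'\mu'/\mu,\ \mu'\}$ and no further.

Finally, compare $(\lambda,\mu)=(1/14,4)$ with $(\lambda',\mu')=(1/7,1)$. Neither pair dominates the other. Formula (12) gives

$$C^*=\sup_{t\ge0}\Big\{1+\tfrac98e^{-t/7}-\tfrac{13}8e^{-t}\Big\}=1+\tfrac{27}{28}\big(\tfrac9{91}\big)^{1/6}\approx1.656.$$

The first pair therefore keeps at least 60% of the gain of the second in every one-shot problem. In the opposite direction, no positive fraction is guaranteed.

## 5. Conclusions

We characterized when one pair of observation and delay laws is at least as good as another, for Markov systems observed exactly at the observation times. The criterion is the same whether one compares attainable distributions, optimal costs, or only sediment replenishment problems. For Poisson observations and exponential delays it reduces to three inequalities.

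The results rank values and attainable PDFs. They do not assert that the optimal replenishment region, or the PDF of the cost-optimal policy, varies monotonically with the delay, as was observed numerically for the river in [10]. The ratios in Theorem 2 concern a single intervention. Overlapping orders, costly observations and state-dependent delay laws are not covered.

## Appendices

**Appendix A: Proofs of the main results**

**(Proof of Lemma 1)**

(i) Between executions, $s\mapsto p_{t-s}g(Z_s)$, $s\le t$, is a bounded martingale, because the timing variables are independent of the dynamics. An execution at time $s\le t$ replaces its value at the old state by its value at the new state. The expected number of executions up to $t$ is at most $U([0,t])<\infty$. Summing these changes gives the first formula in (8). For the second, take $g=f$, multiply by $e^{-\delta t}$, integrate in $t$, and add the intervention costs.

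(ii) The map $\eta\mapsto F\circledast\eta$ has norm at most $\hat F(1)<1$. The middle equation of (7) is therefore equivalent to $O=U\circledast(N-\bar A)$. Since $R=\delta_0+U$, the inequality $\bar A\le O$ is exactly (9). This proves necessity.

Conversely, assume (9) and define $O=U\circledast(N-\bar A)$. Then (7) holds. As $\bar A\le O$, there is a sub-probability kernel $\pi(t,z,\mathrm da)$ with $A=O\otimes\pi$. Consider the Markov policy that orders according to $\pi$ and does nothing with the remaining probability. Both $O$ and the observation measure of this policy solve

$$\eta=F\circledast\Big(N_0+\Gamma\big(G\circledast(\eta\otimes\pi)\big)+\eta-\overline{\eta\otimes\pi}\Big).$$

The linear part of the right-hand side has norm at most $\hat F(1)<1$, so the solution of finite norm is unique. The policy thus has order measure $A$. In the one-shot case, omit the term containing $\Gamma$. □

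**(Proof of Theorem 2)**

Clearly (a) implies (b).

*(c) implies (a).* Let $A'$ be a one-shot order measure under $(F',G')$, and put $A=C^{-1}K\circledast A'$. By (10) and Lemma 1,

$$C\,R\circledast\bar A=(R*K)\circledast\bar A'\le L\circledast(R'\circledast\bar A')\le(L*U')\circledast N_0\le C\,U\circledast N_0. \tag{13}$$

So $A$ is a one-shot order measure under $(F,G)$. Its execution measure is $G\circledast A=C^{-1}B'$. Hence $J\ge J'/C$.

*(b) implies (c).* Let $\mathcal A$ be the set of measures $A\ge0$ on $[0,\infty)$ with $R*A\le U$, and define $\mathcal A'$ likewise. Projecting (9) onto the time axis shows that the possibly defective law of the order time in any one-shot problem belongs to $\mathcal A$. By Lemma 1 for a one-point state space, every member of $\mathcal A$ is attained by a policy that ignores the state.

We use vague convergence on $[0,\infty)$, with test functions in $C_c=C_c([0,\infty))$. Convolution with a fixed locally finite measure on $[0,\infty)$ is vaguely continuous. Hence $\mathcal A$ is a closed convex set of sub-probability measures, and both $\mathcal A$ and $G*\mathcal A$ are compact.

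*Step 1: test chains.* Fix $s>0$ and $\rho_+,\rho_-\in C_c$ that agree on $[0,s]$. For large $n$, let a counter run cyclically through $0,1,\dots,n^2$, moving at rate $n$ and starting at 0. When it reaches $\lceil ns\rceil$, a fair sign is drawn and kept as part of the state until the counter returns to 0. This defines a finite irreducible chain $Z^n$.

At counter value $k$, give the reward $r_n=e^{\delta k/n}\rho_\pm(k/n)$ according to the sign. Before a sign is drawn, the two expressions agree. Let $\zeta$ be the first sign and $s_n$ the time at which it is drawn. The rewards are bounded uniformly in $n$. By the law of large numbers for the Poisson process, $s_n\to s$ in probability and

$$\epsilon_n:=\mathbb E\sup_{t\ge0}\big|e^{-\delta t}r_n(Z^n_t)-\rho_\zeta(t)\big|\to0. \tag{14}$$

Indeed, the convergence is uniform on bounded time intervals, and discounting controls the remaining times. The gain of any policy therefore differs from $\mathbb E\rho_\zeta(\sigma_1)$ by at most $\epsilon_n$, where $\rho_\pm(\infty)=0$.

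*Step 2: the shortest delays.* Let $g=\min\operatorname{supp}G$ and $g'=\min\operatorname{supp}G'$. Fix $t_0>0$ in $\operatorname{supp}F'$. We claim that $g\le g'$.

Suppose not. Choose $s\in(0,t_0)$ with $t_0+g'<s+g$. Choose a continuous $\rho\ge0$ with compact support in $(s,s+g)$ and $\rho(t_0+g')>0$. Set $\rho_\pm=\pm\rho$.

Under $(F,G)$, the event $\rho(\sigma_1)\ne0$ forces the order time to be at most $s-\epsilon$, for some fixed $\epsilon>0$. Orders placed before $s_n$ contribute zero to $\mathbb E[\zeta\rho(\sigma_1)]$, by symmetry of the sign. Hence

$$J\le\|\rho\|_\infty\,\mathbb P(s_n\le s-\epsilon)+\epsilon_n\to0.$$

Under $(F',G')$, order at the first observation if it shows the sign $+$, and otherwise never. This gives

$$\liminf_{n\to\infty}J'\ge\frac12\iint_{t>s}\rho(t+w)\,F'(\mathrm dt)\,G'(\mathrm dw)>0,$$

which contradicts (b).

*Step 3: construction of $K$.* Take $\rho_+=\rho_-=\rho\in C_c$. From (b) and (14),

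$$\sup_{A'\in\mathcal A'}\int\rho\,\mathrm d(G'*A')\le C\sup_{A\in\mathcal A}\int\rho\,\mathrm d(G*A).$$

As $\rho$ is arbitrary, the Hahn–Banach theorem yields

$$G'*\mathcal A'\subset C\,(G*\mathcal A). \tag{15}$$

Let $F'_n$ be $F'$ conditioned on $(t_0-1/n,t_0+1/n)$. A positive multiple of $F'_n$ is at most $F'$ and so belongs to $\mathcal A'$. By (15), $G'*F'_n=G*K_n$ for some measure $K_n\ge0$, which must have mass one.

The transforms $\hat K_n(\theta)$ converge to $e^{-t_0\theta}\hat G'(\theta)/\hat G(\theta)$, and this limit tends to 1 as $\theta\downarrow0$. The continuity theorem for Laplace transforms gives a probability law $K_\infty$ with $G*K_\infty=G'*\delta_{t_0}$. By Step 2,

$$\min\operatorname{supp}K_\infty=t_0+g'-g\ge t_0.$$

Translating $K_\infty$ by $-t_0$ gives a law $K$ on $[0,\infty)$ with $G'=G*K$. Since $\hat G>0$, we may cancel $G$ in (15). With $H=R*K$, we obtain

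$$H*A'\le CU\qquad\text{for all }A'\in\mathcal A'. \tag{16}$$

*Step 4: construction of $L$.* Let $\psi_n$ be a continuous probability density on $\mathbb R$ supported in $[0,1/n]$, and put $h_n=\psi_n*H$. This function is continuous and vanishes on $(-\infty,0]$. Define

$$v_{n,0}=0,\qquad v_{n,j+1}=F'*\max\{h_n,v_{n,j}\}.$$

Fix $t$ and $j\ge1$. By backward induction, $v_{n,j}(t)=\mathbb Eh_n(t-\tau)$, where $\tau$ is an optimal stopping time among the first $j$ renewal times of $F'$. The law of $\tau$ lies in $\mathcal A'$, so (16) gives $v_{n,j}(t)\le C(\psi_n*U)(t)$.

Let $v_n$ be the increasing limit in $j$, and let $M^{(n)}$ be the measure with density $\max\{h_n,v_n\}$. Then $F'*M^{(n)}$ has density $v_n$. Consequently,

$$\psi_n*H\le M^{(n)},\qquad F'*M^{(n)}\le M^{(n)},\qquad F'*M^{(n)}\le C\,\psi_n*U.$$

Also $M^{(n)}\le\psi_n*(H+CU)$, so a subsequence converges vaguely. Its limit $M$ satisfies $H\le M$, $F'*M\le M$ and $F'*M\le CU$.

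Set $L=M-F'*M\ge0$. Iterate the identity $M=L+F'*M$. Since $(F')^{*j}*M\to0$ on bounded sets, we get $M=R'*L$, and hence $F'*M=U'*L$. This proves (10). □

**(Proof of Theorem 1)**

*(d) implies (a).* Given a policy under $(F',G')$, put $A=K\circledast A'$. Then $G\circledast A=B'$, so $N_0+\Gamma(G\circledast A)=N'$. The computation (13), with $C=1$ and $N'$ in place of $N_0$, gives $R\circledast\bar A\le U\circledast N'$. Lemma 1(ii) supplies a Markov policy with order measure $A$. It has $B=B'$ and $N=N'$, so the laws of $Z_t$ agree by (8).

Statement (a) implies (b) by (8), and (b) contains (c). Appendix B shows that (c) implies statement (b) of Theorem 2 with $C=1$. That theorem then gives (d). □

**Appendix B: Rivers that reproduce a given one-shot problem**

Take a finite irreducible chain $\beta$ with generator $Q$, initial state $j_0$ and reward $\rho$. Let $J$ and $J'$ be its one-shot gains. Assuming Theorem 1(c), we show that $J'\le J$.

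*The river.* Choose $b>0$ so large that

$$q:=\delta^2b-\delta(\delta-Q)\rho>0.$$

For small $\varepsilon>0$, the regimes are pairs $(j,\iota)$, where $\iota=0$ means calm flow and $\iota=1$ means a flood.

- The component $j$ follows $\beta$.
- A flood starts at rate $\varepsilon q(j)$ and ends at rate $\varepsilon^{-1}$.
- The speed is 0 in calm flow and $\varepsilon^{-3}$ in a flood.
- The costs are $c=d=(\delta^{-1}-\varepsilon b)/2$.
- The initial state is $((j_0,0),0)$.

This is a river problem. Below, the constants in $O(\cdot)$ do not depend on $\varepsilon$ or on the policy.

*The rewards.* Let $T_x$ be the uncontrolled depletion time from storage $x$, and let $\Theta$ be the first time with $\iota=1$. By (4),

$$r(i,x)=\mathbb E_i\int_{T_x}^{T_1}e^{-\delta t}\,\mathrm dt-c(1-x)-d\chi_{\{x<1\}}.$$

We have $T_x\ge\Theta$ for $x>0$. With probability at least $1-\varepsilon^2$, the first flood lasts at least $\varepsilon^3$, and then $T_1\le\Theta+\varepsilon^3$. Therefore

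$$\mathbb E_i\int_\Theta^{T_1}e^{-\delta t}\,\mathrm dt=O(\varepsilon^2).$$

The function $y(j)=\mathbb E_{(j,0)}\int_0^\Theta e^{-\delta t}\,\mathrm dt$ solves $(\delta-Q+\varepsilon q)y=1$. Hence

$$y=\delta^{-1}-\varepsilon\delta^{-1}(\delta-Q)^{-1}q+O(\varepsilon^2)=\delta^{-1}-\varepsilon b+\varepsilon\rho+O(\varepsilon^2).$$

For small $\varepsilon$, it follows that

$$r((j,0),0)=\varepsilon\rho(j)+O(\varepsilon^2),\qquad -\delta^{-1}\le r\le0\ \text{ in all other states}. \tag{17}$$

*Upper bound under $(F,G)$.* The storage is empty until $\sigma_1$. An execution with $k\ge2$ and $\sigma_k<\Theta$ finds it full and has reward zero. By (17), every policy satisfies

$$\mathbb E\sum_ke^{-\delta\sigma_k}r(Z^-_{\sigma_k})\le\varepsilon\,\mathbb E\big[e^{-\delta\sigma_1}\rho(\beta_{\sigma_1})\big]+O(\varepsilon^2)+O(\varepsilon)\,\mathbb E\sum_ke^{-\delta\sigma_k}\chi_{\{\sigma_k\ge\Theta\}}.$$

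The first expectation on the right is at most $J$. Indeed, the measure of the first order satisfies the one-shot form of (9). Since $\beta$ evolves autonomously, its projection onto $(t,j)$ satisfies the same inequality for $\beta$, and Lemma 1 applies.

Next, $\sigma_k$ is at least the sum of the first $k$ observation intervals, and these are independent of $\Theta$. The last expectation is therefore at most

$$\mathbb E\big[e^{-\delta\Theta/2}\big]\,\hat U(\delta/2)=O(\varepsilon).$$

By (8), $V(Z_0)-\Phi\le\varepsilon J+O(\varepsilon^2)$.

*Lower bound under $(F',G')$.* Apply any one-shot policy for $\beta$, ignoring $\iota$ and $X$. Condition on the path of $\beta$, the timing variables and the randomization. Then $\sigma_1$ is fixed, and $\iota$ is a two-state chain started at 0, with upward rate at most $\varepsilon\max q$ and downward rate $\varepsilon^{-1}$. The conditional probability of a flood at $\sigma_1$ is thus at most $\varepsilon^2\max q$. By (17), $V(Z_0)-\Phi'\ge\varepsilon J'-O(\varepsilon^2)$.

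Since $\Phi\le\Phi'$, dividing the two bounds by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $J'\le J$. □

**Appendix C: Proofs of the propositions**

**(Proof of Proposition 1)**

(i) If $U*K\le U$, take $L=K$ in (10). Conversely, convolving $R*K\le R*L$ with $F$ gives $U*K\le U*L\le U$.

(ii) The inequality $U*K\le U$ holds for all $K$ exactly when $U*\delta_s\le U$ for all $s>0$. This says that every mollification of $U$ is non-decreasing on $\mathbb R$. Equivalently, $t\mapsto U((-\infty,t])$ is convex, that is, $U$ has a non-decreasing density. If the inequality fails for some $s$, then (i) and Theorem 1(c) provide the river.

(iii) Scale the rate to one. The measure $U$ has a non-decreasing density if and only if $\theta\hat U(\theta)$ is the Laplace transform of a non-negative measure. We have

$$\theta\hat U(\theta)=\frac{\theta}{(1+\theta)^k-1}=\Big(k\int_0^1(1+s\theta)^{k-1}\,\mathrm ds\Big)^{-1}. \tag{18}$$

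For $1\le k\le2$, the integral is a positive Bernstein function of $\theta$. Its reciprocal is completely monotone [18, Chapter 3], and hence is such a transform. For $k<1$, (18) is unbounded as $\theta\to\infty$, so it is not one.

Let $k>2$, and suppose that (18) is such a transform. Write it as $w(x)=(1-x)/(1-x^k)$ with $x=1+\theta$. This function is analytic on $x>0$. The abscissa of convergence of the transform of a non-negative measure is a singular point [19, Chapter II, Theorem 5b]. The representation therefore holds for all $x>0$, and $\mathrm d^2w/\mathrm dx^2$ is non-negative and non-increasing there. But $w=(1-x)\sum_{j\ge0}x^{jk}$ for $x<1$, so this derivative tends to zero as $x\downarrow0$. It must then vanish identically, which is false. □

**(Proof of Proposition 2)**

Here $U=\lambda\,\mathrm dt$ and $R=\delta_0+\lambda\,\mathrm dt$. For any $L$,

$$U'*L=v(t)\,\mathrm dt,\qquad R'*L=L+v(t)\,\mathrm dt,\qquad v(t)=\lambda'L([0,t]). \tag{19}$$

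(i) Necessity follows from (10). For sufficiency, take $L=K+(\lambda/\lambda'-1)\delta_0$. Then $L\ge K$ and $\lambda K([0,t])\le v(t)\le\lambda$, which gives $(\mathrm H_1)$.

For gamma laws with $k\le k'$ and $\mu\ge\mu'$, the function $(k'e^{-\mu't}-ke^{-\mu t})/t$ is non-negative. It is the Lévy density of an infinitely divisible $K$ with $G'=G*K$. Conversely, suppose $G'=G*K$. The inequality $\hat G'\le\hat G$ at infinity forces $k\le k'$, and comparison of the right tails forces $\mu\ge\mu'$.

(iii) By the statement on gamma laws, $K$ exists exactly when $\mu\ge\mu'$. Laplace transforms then give its stated form. We compute

$$R*K=\gamma\delta_0+h(t)\,\mathrm dt,\qquad h(t)=\lambda+(1-\gamma)(\mu'-\lambda)e^{-\mu't}. \tag{20}$$

The measure $F'*R*K$ has density $w=\dot P+\lambda P$, which satisfies

$$w(0)=\gamma\lambda',\qquad \dot w=\lambda'(h-w),\qquad w(\infty)=\lambda.$$

Put $w^*=\sup w=\lambda C^*$. Under $(\mathrm H_C)$, we have $F'*R*K\le U'*L\le CU$, so $C\ge C^*$. It remains to construct $L$ for $C=C^*$.

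If $\mu'\le\lambda$, take $L=(w^*/\lambda')\delta_0$. Then $L(\{0\})\ge\gamma$ and $v=w^*\ge\lambda\ge h$, as required.

If $\mu'>\lambda$, then $h$ is non-increasing. Set

$$t^*=\inf\{t\ge0:w(t)\ge h(t)\}\in[0,\infty],\qquad L=\gamma\delta_0+(h-w)\chi_{\{t<t^*\}}\,\mathrm dt.$$

Then $v(t)=w(\min\{t,t^*\})\le w^*$. By (19), $R'*L$ has mass $\gamma$ at zero and density $h$ before $t^*$. If $t^*$ is finite, its density afterwards is $w(t^*)\ge h(t^*)\ge h(t)$. Thus $R*K\le R'*L$, and $(\mathrm H_{C^*})$ holds.

(ii) By (iii), dominance holds exactly when $\mu\ge\mu'$ and the hazard rate $\dot P/(1-P)$ never exceeds $\lambda$.

If $\gamma=1$, this hazard rate equals $\lambda'$. Let $\gamma<1$. The hazard rate is a linear fractional function of $e^{(\lambda'-\mu')t}$, or of $t$ when $\lambda'=\mu'$, so it is monotone. It starts at $\gamma\lambda'$ and tends to $\min\{\lambda',\mu'\}$. In both cases its supremum is

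$$\max\big\{\gamma\lambda',\ \min\{\lambda',\mu'\}\big\}.$$

Given $\mu\ge\mu'$, requiring this to be at most $\lambda$ is equivalent to the last two inequalities in (11). □

**(Proof of Proposition 3)**

*Sufficiency.* Write $K=\gamma\delta_0+(1-\gamma)K_+$, where $K_+$ is a law on $(0,\infty)$. The case $\gamma=1$ is trivial. Otherwise, $R*K\le R$ gives $R*K_+\le U$. By Lemma 1, $K_+$ is then the law of a randomized stopping time among the renewal times of $F$.

Follow a policy for $(F,G')$. Whenever it places an order, place that order at once with probability $\gamma$. Otherwise wait for this stopping time, ignoring the states observed meanwhile, and then place it. The total lag is independent of the dynamics and has law $K*G=G'$, so the cost is unchanged.

*Necessity.* Fully observed systems are included, so $G'=G*K$ by Theorem 1. Fix $t_0>0$ in $\operatorname{supp}F$, a small open interval $I$ around it, and $\rho\in C_c$.

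Consider a one-shot problem with state $(t,\zeta)$, where $\zeta$ is a constant fair sign that is visible only while $t\in I$. The action is a guess of $\zeta$. The reward at execution time $t$ is $e^{\delta t}\rho(t)$ for a correct guess and $-e^{\delta t}|\rho(t)|$ for a wrong one. Orders placed without having seen $\zeta$ have non-positive expected reward.

Let $W\ne0$ be the defective law of the first renewal time in $I$. For a policy under $(F,G)$, let $\tilde W\le W$ be the corresponding law on the event that no earlier order was placed. Let $O$ and $A$ be the time measures of the observations and orders made with knowledge of $\zeta$. They satisfy $O=\tilde W+F*(O-A)$ and $A\le O$. As in Lemma 1, this gives $R*A\le R*W$.

Under $(F,G')$, ordering at the first observation in $I$ yields the gain $\int\rho\,\mathrm d(G'*W)$. Therefore

$$\int\rho\,\mathrm d(G*K*W)\le\sup\Big\{\int\rho\,\mathrm d(G*A):\ A\ge0,\ R*A\le R*W\Big\}.$$

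The set of these $A$ is convex and vaguely compact. Separation and cancellation of $G$, as in Step 3 of Appendix A, give $R*K*W\le R*W$. Normalize $W$ and shrink $I$ to $t_0$. This yields $R*K*\delta_{t_0}\le R*\delta_{t_0}$, that is, $R*K\le R$.

The final assertion of the proposition follows from (20). □
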